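# On the Gap Between $k$-Wise and $(k+1)$-Wise Queries

Claude

*Autonomous unpublished manuscript*

## Abstract

A $k$-wise statistical query (SQ) asks for the expectation of a bounded function of $k$ independent samples. Feldman and Ghazi proved that these queries form a strict hierarchy for distribution-independent PAC learning. They gave a class over a domain of size $N$ with $(k+1)$-wise SQ complexity $O_k(\log N)$ and $k$-wise SQ complexity $\Omega_k(N^{1/(4k+4)})$. This exponent vanishes as $k$ grows, which leaves open how much one additional sample can be worth.

We raise the lower bound to $\tilde\Omega(N^{1/5})$ for every $k$, while keeping the logarithmic upper bound. More generally, our class requires $\tilde\Omega(\tau^4N)$ $k$-wise queries of tolerance $\tau$. We then give a simulation of $(k+1)$-wise queries by $k$-wise queries. It shows that this tradeoff is optimal, up to logarithmic factors, for $N^{-1/6}\le\tau\le1/\mathrm{polylog}(N)$. It also shows that $1/5$ is the best possible exponent for decision problems and that no problem has an exponent above $1/4$. Both results extend to any two arities. For one-bit sampling and for local differential privacy with disjoint tuples of samples, we show that the largest gap between consecutive arities is $\tilde\Theta(\sqrt N)$.

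## 1 Introduction

We study learning algorithms that see their data only through estimates of expectations. In the statistical query model of Kearns [Kea98], an algorithm chooses a function $\phi:X\to[-1,1]$ and is told $\mathbb E_{x\sim D}[\phi(x)]$ up to a tolerance $\tau$, where $D$ is the unknown input distribution. The model covers most known approaches to PAC learning [Val84] and yet admits unconditional lower bounds. It is polynomially equivalent to local differential privacy [KLNRS11] and to learning from a few bits of each sample [BD98].

Some algorithms, such as Gaussian elimination and polynomial interpolation, must look at several samples together. They are captured by *$k$-wise* queries, in which $\phi$ is a function of $k$ independent samples. We write $\mathsf{STAT}^{(k)}(\tau)$ for the corresponding oracle. The *$k$-wise SQ complexity* of a problem is the least $m$ for which $m$ queries to $\mathsf{STAT}^{(k)}(1/m)$ suffice. Our question is how far this complexity can drop when $k$ is increased by one.

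### 1.1 Previous work

The $k$-wise model is due to Blum, Kalai and Wasserman [BKW03]. They showed that for weak learning over a fixed distribution it gains at most a factor $2^{O(k)}$ over unary queries. Steinhardt, Valiant and Wager [SVW16] proved lower bounds for algorithms that receive a few bits about each tuple of samples.

The closest work is that of Feldman and Ghazi [FG17]. Their main theorem concerns hyperplanes in $\mathbb F_p^{k+1}$, a domain of size $N=p^{k+1}$. For constant error, this class has $(k+1)$-wise SQ complexity $O_k(\log N)$ and $k$-wise SQ complexity $\Omega_k(p^{1/4})=\Omega_k(N^{1/(4k+4)})$. The constant in their upper bound is doubly exponential in $k\log k$. The lower bound for $k=1$ is due to Feldman [Fel17]. We are not aware of a later improvement of this separation.

In the other direction, [FG17] simulate an $\ell$-wise query by $\tilde O(\gamma^{\ell-1})$ unary queries when all input distributions have density at most $\gamma$ relative to a fixed distribution. One can always take $\gamma=N$. Ghazi et al. [GKKMS23] estimate pairwise statistics under local privacy, with error governed by a factorization norm of the kernel. For a worst-case bounded kernel and constant accuracy, their bound is $\tilde O(N)$ samples.

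### 1.2 Our results

The notation $\tilde O,\tilde\Omega$ hides factors polynomial in $\log N$, where the polynomial may depend on the arities.

**Separation for distribution-independent learning:** Our main result is a class that is easy for one arity and hard for every smaller arity, at all tolerances at once.

**Theorem 1.1.** *For every $\ell\ge2$ and all sufficiently large $N$, there is a class $\mathcal C$ of Boolean functions over a domain of size $N$ with the following properties.*

1. *For every $\epsilon\in(0,1/4]$, $\mathcal C$ can be PAC learned with error $\epsilon$ using $\epsilon^{-O(\ell)}\log N$ queries to $\mathsf{STAT}^{(\ell)}(\epsilon^{O(\ell)})$.*
2. *For every $k<\ell$ and $\tau\in(0,1/4]$, PAC learning $\mathcal C$ with error $1/2-\tau$ requires $\tilde\Omega\big(\tau^2(\tau^2N)^r\big)$ queries to $\mathsf{STAT}^{(k)}(\tau)$, where $r=\ell-k$.*

*Thus, for constant error, the $\ell$-wise SQ complexity of $\mathcal C$ is $2^{O(\ell)}\log N$ and its $k$-wise SQ complexity is $\tilde\Omega(N^{r/(2r+3)})$. For $\ell=k+1$ the latter is $\tilde\Omega(N^{1/5})$.*

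This improves the exponent of [FG17] for every $k$, including $k=1$, and removes its dependence on $k$. Taking $k=1$ and constant $\tau$ also shows that the exponent $\ell-1$ in their simulation cannot be lowered.

The concepts are the graphs of $Q^\ell$ random functions from $[s]$ to $[Q]$. Any $\ell$ points lie on few graphs, which makes learning easy. On the other hand, once $s$ is slightly larger than $1/\tau^2$, a $k$-wise query detects only $O(Q^k/\tau^2)$ of the graphs. For $k=1$ this is essentially the fact that a random function is a good strong extractor (see [RT00]).

An explicit class, with an efficient learner, gives a somewhat smaller exponent that is still independent of $k$.

**Theorem 1.2.** *Let $p>k$ be prime and $N=p^2$. For constant error $\epsilon\le 1/4$, the class of graphs of polynomials of degree at most $k$ over $\mathbb F_p$ has $(k+1)$-wise SQ complexity $2^{O(k)}\log N$ and $k$-wise SQ complexity $\Omega((p/k)^{1/3})=\Omega_k(N^{1/6})$.*

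**Reduction for finite domains:** We next bound the gap from above for all problems.

**Theorem 1.3.** *Fix $k,r\ge1$. Suppose that a problem over distributions on $N$ points has $(k+r)$-wise SQ complexity $\mathrm{polylog}(N)$. Then for some $\tau_0=1/\mathrm{polylog}(N)$ the following hold, with a loss of at most $1/N$ in success probability.*

1. *For $N^{-r/(2r+4)}\le\tau\le\tau_0$, the problem can be solved using $\tilde O\big(\tau^2(\tau^2N)^r\big)$ queries to $\mathsf{STAT}^{(k)}(\tau)$.*
2. *Its $k$-wise SQ complexity is $\tilde O(N^{r/(2r+2)})$.*
3. *If it is a one-vs-many decision problem, then $\tilde O\big(1+\tau^2(\tau^2N)^r\big)$ queries suffice for every $\tau\le\tau_0$. Its $k$-wise SQ complexity is then $\tilde O(N^{r/(2r+3)})$.*

Part 1 matches Theorem 1.1. Our lower bound also holds for a decision problem, so part 3 is tight as well. In particular, one cannot pass $N^{1/5}$ by reducing from a decision problem that is easy for $(k+1)$-wise queries, which is the method used here and in [Fel17, FG17]. We do not determine the tradeoff for learning when $r=1$ and $\tau<N^{-1/6}$. For the single-parameter complexity of learning, the best exponent therefore lies between $1/5$ and $1/4$.

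As in [FG17], the simulation uses a hybrid argument, guesses the missing samples, and is not computationally efficient. The new ingredient is a dichotomy: either a guess succeeds with probability about $(s/N)^r$, or $D$ has excess mass on a member of a short list of sets of size at most $s$.

**Corollaries for related models:** For $k$-wise one-bit sampling and $k$-local differential privacy, [FG17] give gaps of $\tilde\Omega(N^{1/(12k+12)})$ and $\Omega_k(N^{1/(4k+4)})$, respectively. We find the exact exponent when each response is computed from a fresh tuple of samples. This is part of the definition of the first model. It is a restriction of the second, since [FG17] allow samples to be reused.

**Theorem 1.4.** *In both models, with fresh tuples, privacy parameter $1$ and error $1/4$, the class of Theorem 1.2 can be learned from $O_k(\log N\log\log N)$ tuples of size $k+1$, but requires $\Omega(\sqrt N/k)$ tuples of size $k$. Conversely, every problem on $N$ points with $(k+1)$-wise SQ complexity $\mathrm{polylog}(N)$ can be solved in both models from $\tilde O(\sqrt N)$ tuples of size $k$, with a loss of at most $1/N$ in success probability.*

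## 2 Preliminaries

We write $D[\phi]=\mathbb E_{x\sim D}[\phi(x)]$, and $D^k$ for the $k$-fold product of $D$. The base of $\log$ is $2$. Algorithms may be randomized and, unless stated otherwise, must succeed with probability $2/3$.

**Definition 2.1.** Given $\phi:X^k\to[-1,1]$, the oracle $\mathsf{STAT}^{(k)}(\tau)$ for $D$ returns an arbitrary number within $\tau$ of $D^k[\phi]$.

**Definition 2.2.** An algorithm *PAC learns* a class $\mathcal C$ of functions $Z\to\{\pm1\}$ with error $\epsilon$ if the following holds for every $f\in\mathcal C$ and every distribution $P$ on $Z$. Given access to the distribution of $(z,f(z))$ for $z\sim P$, it outputs $h$ with $\Pr_{z\sim P}[h(z)\ne f(z)]\le\epsilon$.

**Definition 2.3.** In the *one-vs-many decision problem* $\mathcal B(\mathcal D,D_0)$, the input distribution either belongs to $\mathcal D$ or equals $D_0$, and the algorithm must say which.

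We use McDiarmid's inequality: if $\Phi$ is a function of $n$ independent variables, each of which can change it by at most $c$, then $\Pr[\Phi>\mathbb E\Phi+t]\le e^{-2t^2/(nc^2)}$. We also use that a uniform sign vector $\sigma$ satisfies
$$\mathbb E[\langle\sigma,v\rangle\langle\sigma,w\rangle]=\langle v,w\rangle,\qquad \mathbb E[\langle\sigma,v\rangle^4]\le3\|v\|_2^4.\tag{1}$$

The first part of the next lemma is the usual prefix search for heavy hitters (e.g., [CM05]). The second part saves a logarithmic factor in our learner. The proof is in Appendix A.1.

**Lemma 2.4.** *Let $\Lambda$ map each $x\in X^\ell$ to a set of at most $L$ elements of a finite set $W$. Let $w(a)=\Pr_{x\sim D^\ell}[a\in\Lambda(x)]$ and $\theta\in(0,1]$. Using $\mathsf{STAT}^{(\ell)}(\theta/4)$, one can find a set that contains every $a$ with $w(a)\ge\theta$ and no $a$ with $w(a)<\theta/2$:*

1. *deterministically, with $O((L/\theta)\log|W|)$ queries;*
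2. *with probability $9/10$, with $O((L/\theta)\log(2L/\theta)+H\log|W|)$ queries, provided that at most $H$ elements have $w(a)\ge\theta/4$.*

## 3 Separation of $\ell$-wise from $k$-wise queries

We first define the class. Let $n$ be the largest integer with $n2^n\le N$, so that $2^n\ge N/(4\log N)$. For each power of two $Q$ with $2^{n/(2\ell)}\le Q\le2^n$, we create a *block*: a copy of $[s]\times[Q]$ with $s=2^n/Q$. There are at most $n$ blocks. The domain is their disjoint union, padded to size $N$.

For each block, draw $Q^\ell$ independent uniformly random functions $c_a:[s]\to[Q]$. The concept $f_a$ equals $+1$ on the points $(i,c_a(i))$ of that block and $-1$ everywhere else. The class $\mathcal C$ consists of all these concepts, counted with multiplicity. It has at most $n2^{n\ell}\le N^\ell$ members.

For fixed $\ell$, each of the following lemmas holds with probability $1-o(1)$ over the choice of $\mathcal C$.

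**Lemma 3.1 ($\ell$-wise upper bound).** *For every $\epsilon\in(0,1/4]$, $\mathcal C$ can be PAC learned with error $\epsilon$ using $\epsilon^{-O(\ell)}\log N$ queries to $\mathsf{STAT}^{(\ell)}(\epsilon^{O(\ell)})$.*

**Lemma 3.2 ($k$-wise lower bound).** *For all $k<\ell$ and $\tau\in(0,1/4]$, if $q$ queries to $\mathsf{STAT}^{(k)}(\tau)$ suffice to PAC learn $\mathcal C$ with error $1/2-\tau$, then*
$$q+1\ \ge\ \frac{\tau^2}{24}\left(\frac{\tau^2N}{288\,\ell^3\log^2N}\right)^{\ell-k}.$$

Since every learner makes at least one query, these lemmas give both parts of Theorem 1.1. Its last statement follows by setting $q=1/\tau$.

### 3.1 Upper bound

**Notation.** Call a class *$(L,L')$-sparse* if any $\ell$ distinct points are all positive for at most $L$ concepts, and any $\ell+1$ distinct points are all positive for at most $L'$ concepts. Our learner works for every such class.

**Proposition 3.3.** *Let $L,L'\ge1$ and $\epsilon\le1/4$. An $(L,L')$-sparse class of at most $N^\ell$ concepts on $N$ points can be PAC learned with error $\epsilon$ and success probability $9/10$ using $\epsilon^{-O(\ell)}(L\log(2L)+L'\log N)$ queries to $\mathsf{STAT}^{(\ell)}(\epsilon^{O(\ell)})$.*

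**Learning algorithm.** We first find the positive points of large probability. If the other positive points have substantial mass, then $\ell$ examples are often distinct positive points. Such a tuple narrows the target down to a short list, and we search for concepts that are listed often.

> **Algorithm 1.** Set $\eta=\epsilon/(8\ell)$ and $\theta=(\epsilon/2)^\ell$.
>
> 1. Apply Lemma 2.4(1), with threshold $\eta$, to the map that sends $(z,+1)$ to $\{z\}$ and $(z,-1)$ to $\emptyset$. Call the result $Y$.
> 2. For a tuple $x$ of $\ell$ positive examples whose points are distinct and outside $Y$, let $\Lambda(x)$ be the set of concepts consistent with $x$. For other tuples let $\Lambda(x)=\emptyset$. Apply Lemma 2.4(2) with threshold $\theta$.
> 3. Estimate within $\epsilon/2$ the error of each concept found, and of the hypothesis that is positive exactly on $Y$. Output the one with the smallest estimate.

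**Analysis.**

*Proof of Proposition 3.3.* All points of $Y$ are positive, and every positive point outside $Y$ has mass below $\eta$. If the positive points outside $Y$ have total mass at most $\epsilon$, then the hypothesis defined by $Y$ has error at most $\epsilon$. Otherwise, the target belongs to $\Lambda(x)$ with probability at least $(\epsilon-\ell\eta)^\ell\ge\theta$, and Step 2 finds it. In both cases the output has error at most $2\epsilon$.

It remains to bound the parameter $H$ in Step 2. Let $\mu_a$ be the mass of the points outside $Y$ that are positive for both the target and $f_a$. Since $w(a)\le\mu_a^\ell$ and $\ell\ge2$, the inequality $w(a)\ge\theta/4$ implies $\mu_a\ge\epsilon/4$. For such an $a$, the probability that $\ell+1$ examples are distinct points positive for $f_a$ is at least $(\mu_a-\ell\eta)^{\ell+1}\ge(\epsilon/8)^{\ell+1}$. By sparsity, these probabilities sum to at most $L'$. We may therefore take $H=L'(8/\epsilon)^{\ell+1}$.

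The three steps use
$$O\big(\eta^{-1}\log N+(L/\theta)\log(2L/\theta)+H\ell\log N\big)$$
queries of tolerance $\min(\eta,\theta)/4$. Replacing $\epsilon$ by $\epsilon/2$ finishes the proof. ∎

*Proof of Lemma 3.1.* A set of $j$ distinct points can be positive for a concept only if the points lie in one block and have distinct first coordinates. In that case it is positive for each concept of the block independently, with probability $Q^{-j}$.

Let $L$ be the least integer with $L!\ge N^{\ell+1}$, so that $L\log(2L)=O(\ell\log N)$. A given set of $\ell$ points is positive for $L$ concepts with probability at most $\binom{Q^\ell}{L}Q^{-\ell L}\le1/L!\le N^{-\ell-1}$.

Let $L'=4\ell(\ell+2)$. For large $N$, every block has $Q\ge N^{1/(4\ell)}$. A given set of $\ell+1$ points is therefore positive for $L'$ concepts with probability at most $Q^{-L'}\le N^{-\ell-2}$.

By a union bound, $\mathcal C$ is $(L,L')$-sparse with probability at least $1-2/N$. Now apply Proposition 3.3. ∎

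### 3.2 Lower bound

We use the following standard argument (cf. [Fel17]), whose proof is recalled in Appendix A.2.

**Lemma 3.4.** *Let $(D_a)$ be a finite family of distributions on $X=Z\times\{\pm1\}$, and let $F$ be a distribution on $X^k$. Suppose that for every $\phi:X^k\to[-1,1]$, at most a $\rho$ fraction of the indices $a$ satisfy $|D_a^k[\phi]-F[\phi]|>\tau$. Then each of the following tasks requires at least $1/(3\rho)-1$ queries to $\mathsf{STAT}^{(k)}(\tau)$:*

1. *solving $\mathcal B(\{D_a\},D_0)$, if $F=D_0^k$;*
2. *finding a hypothesis with error at most $1/2-\tau$ on an unknown $D_a$, if under $F$ the first label is uniform and independent of the first point.*

Fix a block $[s]\times[Q]$. For a concept $f_a$ of this block, define a distribution $D_a$ on examples $((i,y),b)$ as follows. Choose $i\in[s]$ and $b\in\{\pm1\}$ uniformly and independently. If $b=+1$, set $y=c_a(i)$. Otherwise choose $y$ uniformly from $[Q]\setminus\{c_a(i)\}$. These examples are labeled according to $f_a$. Let $D_0$ be uniform on $[s]\times[Q]\times\{\pm1\}$.

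We show that *every* large mixture of the distributions $D_a^k$ is close to $D_0^k$. The union bound is taken over mixtures, since a union bound over queries would lose a factor of $s^{k-1}$.

**Proposition 3.5.** *With probability $1-o(1)$, for every block, every $k<\ell$ and every nonempty set $J$ of concepts of that block,*
$$\Big\|\frac1{|J|}\sum_{a\in J}D_a^k-D_0^k\Big\|_1\le\sqrt{\frac{Q^k}{|J|}}+3k\sqrt{\frac{\ell\ln N}{s}}.\tag{2}$$

*Proof.* Fix the block, $k$ and the index set $J$, and let $\Phi$ be the left side of (2). We may assume $k\le\sqrt s$, since otherwise the right side exceeds $2$.

We first bound $\mathbb E\Phi$. The tuple $(i_1,b_1,\dots,i_k,b_k)$ is uniform under $D_0^k$ and under every $D_a^k$. Given this tuple, let $p_a$ be the law of $(y_1,\dots,y_k)$ under $D_a^k$, and let $u$ be the uniform law on $[Q]^k$. Then $\Phi$ is the average over tuples of $\big\||J|^{-1}\sum_{a\in J}p_a-u\big\|_1$.

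If $i_1,\dots,i_k$ are distinct, then the $p_a$ are independent random vectors with mean $u$ and Euclidean norm at most $1$. By Cauchy–Schwarz,
$$\mathbb E\Big\|\frac1{|J|}\sum_{a\in J}p_a-u\Big\|_1\le\Big(Q^k\,\mathbb E\Big\|\frac1{|J|}\sum_{a\in J}p_a-u\Big\|_2^2\Big)^{1/2}\le\sqrt{\frac{Q^k}{|J|}}.$$
An index repeats with probability at most $k^2/(2s)$, and the norm is always at most $2$. Hence $\mathbb E\Phi\le\sqrt{Q^k/|J|}+k/\sqrt s$.

Next, $\Phi$ is a function of the $s|J|$ independent values $c_a(i)$. Changing one of them moves one distribution $D_a$ by at most $2/s$ in the $1$-norm. It therefore moves $D_a^k$ by at most $2k/s$, and changes $\Phi$ by at most $2k/(s|J|)$. McDiarmid's inequality gives
$$\Pr\Big[\Phi>\mathbb E\Phi+2k\sqrt{\ell\ln N/s}\Big]\le N^{-2\ell|J|}.$$
Over all blocks there are at most $N^{\ell j}$ sets $J$ of size $j$. The total failure probability is thus at most $\ell\sum_{j\ge1}N^{-\ell j}=o(1)$. ∎

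*Proof of Lemma 3.2.* Let $r=\ell-k$, let $s$ be the least power of two with $s\ge36\ell^3\ln N/\tau^2$, and put $Q=2^n/s$. Then
$$s\le\frac{72\ell^3\log N}{\tau^2},\qquad Q\ge\frac{\tau^2N}{288\,\ell^3\log^2N}.$$
It suffices to prove that $q+1\ge\tau^2Q^r/24$.

If $Q<2^{n/(2\ell)}$, then $Q^r<2^{n/2}$ and $s>2^{3n/4}$. Hence $\tau^2Q^r\le72\ell^3\,2^{-n/4}\log N<1$ for large $N$, and the claim is trivial.

Otherwise there is a block with parameters $s$ and $Q$, and for this block the last term of (2) is at most $\tau/2$. Fix a query $\phi$, and let $J$ be the set of concepts of the block with $D_a^k[\phi]-D_0^k[\phi]>\tau$. If $J$ is nonempty, then the left side of (2) exceeds $\tau$, so $|J|<4Q^k/\tau^2$. The same holds for $-\phi$. The block has $Q^\ell$ concepts, so Lemma 3.4 applies with $F=D_0^k$ and $\rho=8/(\tau^2Q^r)$. ∎

**Remark 3.6.** By Lemma 3.4(1), the same bound holds for $\mathcal B(\{D_a\},D_0)$. This problem has $\ell$-wise SQ complexity $O_\ell(\log N)$: run the learner with error $1/4$ and estimate the error of its output, which is exactly $1/2$ under $D_0$. Thus Theorem 1.3(3) is tight.

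**Remark 3.7.** The tolerance in Lemma 3.1 has to be $\epsilon^{\Omega(\ell)}$. To see this, let $\epsilon\le1/8$, and let $D_a'$ draw from $D_a$ with probability $4\epsilon$ and otherwise return a fixed negative example. Error $\epsilon$ on $D_a'$ implies error $1/4$ on $D_a$. An $\ell$-wise query to $D_a'$ is within $(4\epsilon)^\ell$ of an $(\ell-1)$-wise query to $D_a$, obtained by dropping the case in which all $\ell$ examples come from $D_a$. So an $\ell$-wise learner with tolerance $2(4\epsilon)^\ell$ obeys the bound of Lemma 3.2 with $k=\ell-1$ and $\tau=(4\epsilon)^\ell$.

The same argument applies to the hyperplanes that avoid a fixed point. Hence the tolerance linear in $\epsilon$ stated in [FG17, Lemma 3.1] cannot hold for all small $\epsilon$. Their separation for constant error is unaffected.

### 3.3 An explicit class

Let $a$ range uniformly over the polynomials of degree at most $k$ over $\mathbb F_p$. Define $f_a$ and $D_a$ as above, with $\mathbb F_p$ in place of $[s]$ and $[Q]$, and with $c_a(i)=a(i)$. For $k=1$ this is the class of lines from [Fel17]. Let $\bar D=\mathbb E_aD_a^k$. Under $\bar D$ the first example is uniform on $\mathbb F_p^2\times\{\pm1\}$.

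**Lemma 3.8.** *Every $\phi:X^k\to\mathbb R$ satisfies $\mathbb E_a\big[(D_a^k[\phi]-\bar D[\phi])^2\big]\le(k/p)\,\bar D[\phi^2]$.*

*Proof.* Let $I=(i_1,\dots,i_k)$ be the first coordinates of the $k$ points. Let $\Phi_I(a)$ be the expectation of $\phi$ given $I$ and $a$, and put $g(a)=\mathbb E_I\Phi_I(a)=D_a^k[\phi]$. We expand these functions in additive characters, indexed by the linear forms $\xi$ on the space of polynomials.

The function $\Phi_I$ depends only on the values of $a$ on $I$. It is therefore invariant under adding $\pi_I(t)=\prod_{j=1}^k(t-i_j)$ to $a$. Hence $\widehat{\Phi_I}(\xi)=0$ unless $\xi(\pi_I)=0$.

For $\xi\ne0$, the value $\xi(\pi_I)$ is a nontrivial linear combination of the elementary symmetric polynomials $e_0(I),\dots,e_k(I)$. This is a nonzero polynomial of degree at most $k$, so by the Schwartz–Zippel lemma it vanishes with probability at most $k/p$. Cauchy–Schwarz now gives
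$$|\hat g(\xi)|^2\le\frac kp\,\mathbb E_I|\widehat{\Phi_I}(\xi)|^2.$$
Summing over $\xi\neq0$ and using Parseval's identity and Jensen's inequality, we obtain $\operatorname{Var}(g)\le(k/p)\,\mathbb E_{I,a}[\Phi_I(a)^2]\le(k/p)\bar D[\phi^2]$. ∎

*Proof of Theorem 1.2.* For $\ell=k+1$ the class is $(1,1)$-sparse, so Proposition 3.3 gives the upper bound. The map $\Lambda$ is computed by interpolation, so for fixed $k$ and $\epsilon$ the learner and its queries run in time $\mathrm{polylog}(p)$. By Lemma 3.8 and Chebyshev's inequality, Lemma 3.4 applies with $F=\bar D$ and $\rho=k/(p\tau^2)$. Thus $q+1\ge p\tau^2/(3k)$, and we set $q=1/\tau$. ∎

## 4 Reduction for finite domains

In this section $|X|=N\ge2$ and $\ell=k+r$ is fixed. We write $\alpha\in(0,1]$ for the tolerance of the $\ell$-wise queries and $\delta$ for the failure probability. The notation $\tilde O$ also hides factors polynomial in $1/\alpha$ and $\log(1/\delta)$.

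We keep a model $F$ of $D^k$, which is a distribution on $X^k$ with first marginal $F_1$. The model predicts the answer $(F_1^r\times F)[\phi]$ to an $\ell$-wise query $\phi$. The following lemma says that a wrong prediction can be exposed in one of two ways.

**Lemma 4.1.** *Let $1\le s\le N$, $\beta=\alpha/(24\ell^2)$ and $\gamma=\beta s/(2N)$. From $\phi:X^\ell\to[-1,1]$ and $F$ one can compute, without queries,*

- *a family $\mathcal A$ of subsets of $X$, each of size at most $s$, with $\log|\mathcal A|=\tilde O(1)$, and*
- *a distribution $\mathcal P$ over functions $X^k\to[-1,1]$,*

*such that every $D$ with $|D^\ell[\phi]-(F_1^r\times F)[\phi]|>\alpha$ satisfies at least one of the following:*

(a) *$D(A)-F_1(A)>\beta$ for some $A\in\mathcal A$;*

(b) *$\Pr_{\psi\sim\mathcal P}\big[|D^k[\psi]-F[\psi]|>\beta\big]\ge\gamma^r/\ell$.*

*Proof.* For $u\in X^r$ and $y\in X^k$, define $\psi_{r,u}(y)=\phi(u,y)$ and, for $0\le j<r$,
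$$\psi_{j,u}(y)=\mathbb E_{v\sim F_1^{r-j-1},\ w\sim F}\big[\phi(u_1,\dots,u_j,y_1,v,w)\big].$$
Let $\nu$ be the average of $F_1$ and the uniform distribution on $X$. The distribution $\mathcal P$ outputs $\psi_{j,u}$ for a uniform $j\in\{0,\dots,r\}$ and $u\sim\nu^r$.

To define $\mathcal A$, put $\eta=\alpha/(6\ell)=4\ell\beta$ and $n_0=\lceil2\ln(4N^r)/\eta^2\rceil$. For every $j$, and every empirical distribution $S$ of $n_0$ points of $X^k$, let
$$G_r=\{u\in X^r:|S[\psi_{j,u}]-F[\psi_{j,u}]|\ge3\eta\}.$$
For $i=r,\dots,1$, define
$$G_i(v)=\{x\in X:(v,x)\in G_i\},\qquad G_{i-1}=\{v\in X^{i-1}:\nu(G_i(v))\ge\gamma\}.$$
Here $X^0$ consists of the empty tuple. The family $\mathcal A$ consists of the empty set and all sections $G_i(v)$ with $\nu(G_i(v))<\gamma$, over all $j,S,i,v$. Thus $|\mathcal A|\le1+\ell^2N^{kn_0+r}$. Every $A\in\mathcal A$ has $|A|<2\gamma N\le s$ and $F_1(A)<2\gamma\le\beta$.

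Now let $D$ be as in the statement. Consider the hybrids $H_j=D^j\times F_1^{r-j}\times F$ for $0\le j\le r$, and $H_{r+1}=D^\ell$. With $\Delta_j(u)=D^k[\psi_{j,u}]-F[\psi_{j,u}]$, we have
$$H_{j+1}[\phi]-H_j[\phi]=\mathbb E_{u\sim D^r}[\Delta_j(u)].$$
Since $r+1\le\ell$, some $j$ has $\mathbb E_{u\sim D^r}|\Delta_j(u)|>6\eta$. As $|\Delta_j|\le2$, this gives $\Pr_{u\sim D^r}[|\Delta_j(u)|\ge4\eta]\ge\eta$.

We next replace $D^k$ by a small sample, as in [BLR13]. By Hoeffding's inequality and a union bound over $u$, some empirical distribution $S$ of $n_0$ points has $|S[\psi_{j,u}]-D^k[\psi_{j,u}]|\le\eta$ for all $u\in X^r$. For this $j$ and $S$,
$$D^r(G_r)\ge\eta,\qquad |\Delta_j(u)|\ge2\eta>\beta\ \text{ for all }u\in G_r.$$

Suppose that (a) fails. Then $D(A)\le2\beta$ for all $A\in\mathcal A$. The section $G_i(v)$ lies in $\mathcal A$ whenever $v\notin G_{i-1}$, so
$$D^i(G_i)\le D^{i-1}(G_{i-1})+2\beta.$$
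It follows that $D^0(G_0)\ge\eta-2r\beta>0$, so $G_0$ contains the empty tuple. By definition, $\nu^i(G_i)\ge\gamma\,\nu^{i-1}(G_{i-1})$. Hence $\nu^r(G_r)\ge\gamma^r$, which proves (b). ∎

To *check* a function $g:X^k\to[-1,1]$ *at level $\rho$*, we query it with tolerance $\rho/3$. The check *fires* if the response differs from $F[g]$ by more than $2\rho/3$. It always fires if $|D^k[g]-F[g]|>\rho$. Whenever it fires, $|D^k[g]-F[g]|>\rho/3$ and we know the sign of the difference.

A small tolerance lets us check many functions together. Given at most $T$ functions $\psi_i:X^k\to[-1,1]$, put $\lambda_T=\sqrt{2T\ln(8N^k)}$ and draw uniform signs $\sigma_i$. The *pooled query* is $g=\lambda_T^{-1}\sum_i\sigma_i\psi_i$ if this function takes values in $[-1,1]$, and $g=0$ otherwise.

**Proposition 4.2.** *If $|D^k[\psi_i]-F[\psi_i]|>\rho$ for some $i$, then the check of the pooled query at level $\rho/\lambda_T$ fires with probability at least $1/4$.*

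*Proof.* Whatever the other signs are, at least one value of $\sigma_i$ makes $|\sum_j\sigma_j(D^k[\psi_j]-F[\psi_j])|$ exceed $\rho$. By Hoeffding's inequality, the scaled sum leaves $[-1,1]$ somewhere with probability at most $2N^ke^{-\lambda_T^2/(2T)}=1/4$. ∎

### 4.1 Decision problems

For a decision problem the model never changes, and it is enough to detect that it is wrong.

**Theorem 4.3.** *Suppose that $\mathcal B(\mathcal D,D_0)$ can be solved using $t$ queries to $\mathsf{STAT}^{(\ell)}(\alpha)$. For every integer $1\le s\le N$, it can be solved using $t\cdot\tilde O\big(1+(N/s)^r/s\big)$ queries to $\mathsf{STAT}^{(k)}\big(1/\tilde O(\sqrt s)\big)$, with a loss of at most $\delta$ in success probability.*

*Proof.* Run the given algorithm, answering each query $\phi$ with $D_0^\ell[\phi]$. For each $\phi$, apply Lemma 4.1 with $F=D_0^k$, and repeat the following two tests $O(\log(2/\delta))$ times.

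- Draw a uniform $\sigma\in\{\pm1\}^X$ and check $y\mapsto\sigma(y_1)$ at level $\beta/(2\sqrt s)$.
- Draw $\lceil\ell/\gamma^r\rceil$ functions from $\mathcal P$ and split them into groups of size $s$, the last possibly smaller. Check the pooled query of each group at level $\beta/\lambda_s$.

If any check fires, answer "$D\in\mathcal D$". Otherwise give the answer of the simulated algorithm.

Suppose that some simulated response is wrong by more than $\alpha$. In case (a), $\|D-D_0\|_2>\beta/\sqrt s$. By (1) and the Paley–Zygmund inequality, $|\langle\sigma,D-D_0\rangle|\ge\|D-D_0\|_2/2$ with probability at least $3/16$, and then the first test fires. In case (b), the second test fires with probability at least $(1-1/e)/4$. In either case some repetition fires with probability at least $1-\delta$.

If $D=D_0$, then all simulated responses are exact and no check fires. If $D\in\mathcal D$, consider the valid oracle that answers $D_0^\ell[\phi]$ whenever it is allowed to. Either our run agrees with the run against this oracle, or some response was wrong and we answer correctly with probability at least $1-\delta$. ∎

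### 4.2 General problems

For general problems we must also repair the model. Following [HR10, Fel17], we use multiplicative weights. Given $g:X^k\to[-1,1]$ with $D^k[g]-F[g]\ge\rho$, a *$\rho$-update* replaces $F$ by the distribution proportional to $F(y)e^{\rho g(y)}$. By Hoeffding's lemma, this lowers $\mathrm{KL}(D^k\|F)$ by
$$\rho D^k[g]-\ln F[e^{\rho g}]\ge\rho(D^k[g]-F[g])-\rho^2/2\ge\rho^2/2.$$
Hence, if $F$ starts out uniform,
$$\text{the number of $\rho$-updates is at most }2k\ln N/\rho^2.\tag{3}$$

We need one estimation procedure for each case of Lemma 4.1. In both, $\rho\in(0,1]$. The first is an SQ version of the inner-product sketch of [AGMS02], with heavy elements removed beforehand as in [GGR04].

**Lemma 4.4.** *Let $\mathcal A$ be a nonempty family of subsets of $X$ of size at most $s$. With probability $1-\delta$, one can estimate $D(A)$ within $\rho$ for all $A\in\mathcal A$ using $O\big(\sqrt s\,(\log N+\rho^{-2}\log(2|\mathcal A|/\delta))\big)$ queries to $\mathsf{STAT}^{(1)}(\rho/(64\sqrt s))$.*

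*Proof.* Put $m=\sqrt s$. Lemma 2.4(1), with $\Lambda(x)=\{x\}$, finds a set $Y$ of size at most $2m$ that contains all points of mass at least $1/m$. Querying the mass of each point of $Y$ determines every $D(A\cap Y)$ within $\rho/32$.

Let $v$ be the vector $D$ with the coordinates in $Y$ set to zero, so that $\|v\|_2^2\le1/m$. For a uniform $\sigma\in\{\pm1\}^X$, one query estimates $\langle\sigma,v\rangle$. By (1) and Cauchy–Schwarz, the product $\langle\sigma,v\rangle\langle\sigma,1_A\rangle$ has mean $D(A\setminus Y)$ and second moment at most $3\|v\|_2^2|A|\le3m$.

Take $\lceil384m/\rho^2\rceil$ independent sign vectors and fix $A$. Each of the following events has probability at least $7/8$, by Chebyshev's and Markov's inequalities respectively:

- the average of the products is within $\rho/4$ of $D(A\setminus Y)$;
- the average of $|\langle\sigma,1_A\rangle|$ is at most $8m$.

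Under the second event, replacing each $\langle\sigma,v\rangle$ by any valid response changes the average product by at most $\rho/8$. The queries do not depend on $A$. Taking medians over $O(\log(2|\mathcal A|/\delta))$ repetitions therefore gives total error below $\rho$ for all $A$, with probability $1-\delta$. ∎

**Lemma 4.5.** *Let $\psi_1,\dots,\psi_K:X^k\to[-1,1]$, let $T$ be a positive integer, and put $U=18k\lambda_T^2\ln N/\rho^2$. With probability $1-\delta$, one can estimate every $D^k[\psi_i]$ within $\rho$ using $O\big((U+K/T)\log((U+K)/\delta)\big)$ queries to $\mathsf{STAT}^{(k)}(\rho/(3\lambda_T))$.*

*Proof.* The procedure keeps its own model $F'$, initially uniform. Split the functions into $\lceil K/T\rceil$ groups of size at most $T$. For the current group, repeatedly check a fresh pooled query against $F'$ at level $\rho/\lambda_T$. When a check of $g$ fires, make a $\rho/(3\lambda_T)$-update with $g$ or $-g$. When $R$ consecutive checks do not fire, report $F'[\psi_i]$ for the functions of the group and move to the next group.

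By (3), there are at most $U$ updates in total. The run thus has at most $U+\lceil K/T\rceil$ phases in which the group and the model are fixed, and each phase uses at most $R$ queries. By Proposition 4.2, a phase ends in an inaccurate report with probability at most $(3/4)^R$, given the past. Choose $R=O(\log((U+K)/\delta))$. ∎

**Theorem 4.6.** *Let $1\le T\le s\le N$ be integers. For every $\phi:X^\ell\to[-1,1]$ and every unknown $D$, one can estimate $D^\ell[\phi]$ within $\alpha$, with probability $1-\delta$, using*
$$\tilde O\Big(\sqrt s+T+\frac{(N/s)^r}{T}\Big)$$
*queries to $\mathsf{STAT}^{(k)}\big(1/\tilde O(\sqrt s)\big)$.*

*Proof.* Let $\beta$ and $\gamma$ be as in Lemma 4.1. Put $M=\lfloor18k\ln N/\beta^2\rfloor+1$ and $\delta'=\delta/(3M)$.

> **Algorithm 2.** Start with $F$ uniform, and repeat the following at most $M$ times.
>
> 1. Compute $\mathcal A$ and $\mathcal P$ from $\phi$ and $F$. Draw $K=\lceil\ell\gamma^{-r}\ln(1/\delta')\rceil$ functions $\psi_i$ from $\mathcal P$.
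> 2. Estimate $D(A)$ within $\beta/3$ for all $A\in\mathcal A$.
> 3. Estimate $D^k[\psi_i]$ within $\beta/3$ for all $i$.
> 4. If an estimate differs by more than $2\beta/3$ from the corresponding value $F_1(A)$ or $F[\psi_i]$, make a $\beta/3$-update with $\pm1_A(y_1)$ or $\pm\psi_i$. Otherwise output $(F_1^r\times F)[\phi]$ and stop.

We implement Steps 2 and 3 by Lemmas 4.4 and 4.5, each with failure probability $\delta'$. With probability at least $1-\delta$, all estimates are accurate, and in every round in which (b) holds, some $\psi_i$ has $|D^k[\psi_i]-F[\psi_i]|>\beta$.

On this event all updates are valid, so by (3) the algorithm produces an output. By Lemma 4.1, it does not do so while the prediction is wrong by more than $\alpha$. Finally, $M=\tilde O(1)$, $K=\tilde O((N/s)^r)$, $U=\tilde O(T)$ and $\lambda_T=\tilde O(\sqrt s)$, which gives the stated costs. ∎

*Proof of Theorem 1.3.* We apply Theorem 4.6 to each query of the given algorithm, or Theorem 4.3 to the whole algorithm, with total failure probability $1/N$. Tolerance $\tau_0/\sqrt s$ suffices, for some $\tau_0=1/\mathrm{polylog}(N)$ that does not depend on $s$ or $T$.

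For part 1, take $s=T=\lfloor(\tau_0/\tau)^2\rfloor$. The number of queries is $\tilde O(\tau^{-2}+\tau^2(\tau^2N)^r)$. The second term dominates because $\tau^{2r+4}N^r\ge1$.

For part 2, take $s=\lceil N^{r/(r+1)}\rceil$ and $T=\lceil\sqrt s\rceil$. Then $(N/s)^r\le s$, so both the number of queries and the inverse tolerance are $\tilde O(\sqrt s)$.

For part 3, use Theorem 4.3 with $s=\min\{N,\lfloor(\tau_0/\tau)^2\rfloor\}$. The choice $\tau=N^{-r/(2r+3)}$ gives the last statement. ∎

## 5 Corollaries for other models

A *$k$-wise protocol* proceeds in rounds. In each round it chooses, based on the past, a randomized map $R$ from $X^k$ to a finite set, and receives $R(x)$ for a fresh $x\sim D^k$. Write $R(o\mid x)$ for the probability of response $o$.

In the *$b$-bit sampling* model, $R$ has at most $2^b$ responses. In the *$k$-local $\varepsilon$-differentially private* model, $R(o\mid x)\le e^\varepsilon R(o\mid x')$ for all $o,x,x'$. We treat both through the quantity
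$$\kappa(R)=\sum_o\max_xR(o\mid x),$$
which is at most $2^b$ in the first model and at most $e^\varepsilon$ in the second.

### 5.1 Lower bound

Passing through SQ algorithms would lose a polynomial factor. We instead use Lemma 3.8 in a chi-square contraction argument, in the spirit of [ACT20].

**Theorem 5.1.** *Suppose that a $t$-round $k$-wise protocol, all of whose maps have $\kappa(R)\le\kappa$, PAC learns the class of Theorem 1.2 with error $1/4$. Then $t\kappa\ge p/(12k)-1$.*

*Proof.* For a map $R$, let $R_a$ and $\bar R$ be the laws of the response under $D_a^k$ and $\bar D$. Applying Lemma 3.8 to each function $R(o\mid\cdot)$ gives
$$\mathbb E_a\,\chi^2(R_a\|\bar R)=\sum_{o}\frac{\mathbb E_a(R_a(o)-\bar R(o))^2}{\bar R(o)}\le\frac kp\sum_o\frac{\bar D[R(o\mid\cdot)^2]}{\bar D[R(o\mid\cdot)]}\le\frac{\kappa k}{p}.\tag{4}$$
The sums run over responses with $\bar R(o)>0$. Other responses have probability zero for every $a$.

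Fix the coins that the protocol uses to choose its maps and its output. Let $P_a$ and $\bar P$ be the laws of the transcript when the tuples are drawn independently from $D_a^k$ and from $\bar D$, respectively. Let $\chi_i$ be $\chi^2(R_a\|\bar R)$ for the map of round $i$. It is determined by $a$ and the earlier responses. Put $V_a=\sum_i\chi_i$.

Let $P_a'$ be the process that draws the $i$-th tuple from $D_a^k$ if $\chi_1+\dots+\chi_i\le1/4$, and from $\bar D$ otherwise. Let $\chi_i'$ be $\chi_i$ in the first case and $0$ in the second. Conditioning on one round at a time shows that
$$\mathbb E_{\bar P}\left[\frac{(P_a'/\bar P)^2}{\prod_i(1+\chi_i')}\right]=1.$$
The denominator is at most $e^{1/4}$. So the total variation distance between $P_a'$ and $\bar P$ is at most $\frac12\sqrt{e^{1/4}-1}<1/3$.

Let $B_a$ be the event that the output has error above $1/4$ on $D_a$. The laws $P_a$ and $P_a'$ agree on transcripts with $V_a\le1/4$. Therefore
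$$P_a(B_a)\ge\bar P(B_a)-\bar P(V_a>1/4)-1/3.$$
By Lemma 3.8 and Chebyshev's inequality, a fixed hypothesis has correlation at least $1/2$ with the label for at most a $4k/p$ fraction of the $a$. Hence $\mathbb E_a\bar P(B_a)\ge1-4k/p$. By (4) and Markov's inequality, $\mathbb E_a\bar P(V_a>1/4)\le4t\kappa k/p$. Averaging over $a$ and the coins gives $1/3\ge2/3-4(t\kappa+1)k/p$, which is the claim. ∎

### 5.2 Upper bound

For $g:X^k\to[-1,1]$, let $R_g$ output a random sign with mean $g(x)/3$. Both response probabilities lie in $[1/3,2/3]$, so $R_g$ is both a one-bit map and $1$-differentially private. Averaging $O(\rho^{-2}\log(2/\delta))$ responses estimates $D^k[g]$ within $\rho$ with probability $1-\delta$.

**Theorem 5.2.** *Let $|X|=N$ and $\phi:X^{k+r}\to[-1,1]$. A $k$-wise protocol that uses only maps $R_g$ can estimate $D^{k+r}[\phi]$ within $\alpha$, with probability $1-\delta$, in $\tilde O(N^{r/(r+1)})$ rounds.*

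*Proof.* We run Algorithm 2. In Step 3 we estimate each $D^k[\psi_i]$ separately, which takes $\tilde O((N/s)^r)$ rounds.

For Step 2, draw a fresh uniform $\sigma\in\{\pm1\}^X$ in each round, and let $o$ be the response of $R_g$ for $g(y)=\sigma(y_1)$. By (1), the variable $3o\langle\sigma,1_A\rangle$ has mean $D(A)$ and second moment $9|A|\le9s$. Medians of means therefore estimate all $D(A)$ within $\beta/3$ in $O(s\beta^{-2}\log(2|\mathcal A|/\delta'))=\tilde O(s)$ rounds. Choose $s=\lceil N^{r/(r+1)}\rceil$. ∎

*Proof of Theorem 1.4.* The learner of Theorem 1.2 succeeds with probability $9/10$ and makes $O_k(\log N)$ queries of tolerance $\Omega_k(1)$. Answering each from $O_k(\log\log N)$ responses makes all answers valid with probability $9/10$. The lower bound is Theorem 5.1 with $\kappa=e$. For the converse, apply Theorem 5.2 with $r=1$ to each query of the given algorithm. ∎

A $(k+1)$-wise protocol with $\mathrm{polylog}(N)$ rounds in either model can be simulated, up to any constant error in total variation, with $(k+1)$-wise SQ complexity $\mathrm{polylog}(N)$. This follows from [BD98, KLNRS11] applied to the domain $X^{k+1}$. Hence no problem has a larger gap in these models, up to logarithmic factors.

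## A Omitted proofs

### A.1 Proof of Lemma 2.4

Give the elements of $W$ distinct binary names of length $\lceil\log|W|\rceil$. For a prefix $v$, let $W_v$ be the set of elements whose names begin with $v$. Starting from the empty prefix, examine both one-bit extensions of every retained prefix. Retain an extension $v$ if the estimate of $\Pr[\Lambda(x)\cap W_v\ne\emptyset]$ is at least $3\theta/4$. Output the elements whose full names are retained.

Every prefix of an element with $w(a)\ge\theta$ is retained. Every retained extension has $\sum_{a\in W_v}w(a)\ge\theta/2$. Since $\sum_aw(a)\le L$, at most $2L/\theta$ prefixes of each length are retained. This proves part 1.

For part 2, prepend to the names pairwise independent uniform strings of length $d=\lceil\log(80L^2/\theta^2)\rceil$. Call $a$ *light* if $w(a)<\theta/4$. Call a prefix $v$ of length $d$ *bad* if the light elements of $W_v$ have total weight at least $\theta/2$. For a bad prefix,
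$$\sum_{\substack{a\ne a'\in W_v\\ a,a'\text{ light}}}w(a)w(a')\ge\frac\theta2\cdot\frac\theta4=\frac{\theta^2}8.$$
The sum of the left side over all prefixes of length $d$ has expectation at most $L^22^{-d}\le\theta^2/80$. So with probability at least $9/10$ no prefix is bad.

In that case every retained prefix of length at least $d$ contains an element that is not light, and at most $H$ prefixes of each such length are retained. The search then uses $O(dL/\theta+H\log|W|)$ queries. We stop it if it exceeds this budget. ∎

### A.2 Proof of Lemma 3.4

Consider an algorithm that makes at most $q$ queries. Fix its coins and run it with the responses $F[\phi]$. For each $a$, consider the valid oracle for $D_a$ that answers $F[\phi]$ whenever this is within $\tau$ of the truth, and answers exactly otherwise. For all but a $q\rho$ fraction of the $a$, the run against this oracle equals the run against $F$.

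In the first task, the run against $F$ answers "$D_0$" with probability at least $2/3$ over the coins. The failure probability for a random $a$ is thus at least $2/3-q\rho$, so $q\ge1/(3\rho)$.

In the second task, let $h$ be the output of the run against $F$. The additional query $b_1h(z_1)$ has mean zero under $F$. So for all but a $(q+1)\rho$ fraction of the $a$, the algorithm outputs $h$, and $h$ has correlation at most $\tau$ with the label. Its error is then at least $1/2-\tau/2$, which is a failure. Hence $(q+1)\rho\ge2/3$. ∎
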